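\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[PoS trading with general prices]{Proof-of-Stake Trading with General Prices and Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the consumption-investment problem of Tang and Yao for a participant in a Proof-of-Stake (PoS) blockchain. The trading rate is bounded, the supply is deterministic, and the discount rate is at least the interest rate. Their main theorem concerns deterministic strategies, a Lipschitz mean price and smooth increasing utilities. We allow strategies adapted to a general filtration, any integrable exogenous price, and any continuous utilities. The value is shown to be the unique viscosity solution of a stochastic Hamilton-Jacobi-Bellman (HJB) equation with relaxed boundary conditions. Letting the participant postpone her exit when her share is $0$ or $1$ does not change the value. With this option an optimal strategy exists without any concavity, and it can be taken in feedback form when the price is Markov. Both relaxations are needed: under the original hypotheses, the Dirichlet problem may have no continuous solution, and the problem with forced exit may have no optimizer. For deterministic strategies, we reduce the problem to an explicit one-parameter maximization when the running utility and the discounted mean market capitalization are nondecreasing.
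\end{abstract}

\maketitle

\textit{Key words}: Proof of Stake, consumption-investment, stochastic HJB equations, viscosity solutions, exit time, non-concave utility, feedback control.

\section{Introduction}

Every blockchain needs a rule for choosing who appends the next block. Under the Proof-of-Stake (PoS) protocol \cite{KN}, the validator is drawn with probability proportional to the coins, or stakes, that she holds, and is paid in new coins. A stake is therefore both a traded asset and a claim on future rewards. The incentives for consensus are analyzed in \cite{Saleh}, and \cite{RS} shows that the participants' shares are martingales when nobody trades.

Tang and Yao \cite{TY} posed the trading decision as a continuous-time control problem, which ends early if the participant holds no stakes or all of them. Their main result \cite[Theorem 3.4]{TY} identifies the value with the unique viscosity solution of an HJB equation with Dirichlet data, and reads an optimal strategy from that equation. It assumes that the discounted mean price is Lipschitz and that the utilities are smooth and increasing. The theorem is restated in \cite[Theorem 4.2]{T23}, and mean field versions with price impact are developed in \cite{T23,T26}. In these continuous-time models the price is replaced by its mean, which amounts to fixing the strategy in advance. This leaves open what a participant should do if she watches the price. The boundary data and the existence of an optimizer also turn out to need a second look.

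Our main result, Theorem \ref{thm:main}, addresses these points. We keep the model of \cite{TY} and its condition that the discount rate be at least the interest rate. The participant's information is a general filtration, and the trivial filtration gives back their problem. The price need only be integrable, so it may jump and need not be Markov or a semimartingale. The utilities need only be continuous. We prove a comparison principle for a stochastic HJB equation with relaxed boundary conditions, and show that the value is its unique solution. If exit at the boundary is made optional, the value is unchanged and an optimal strategy exists on the given filtration. For Markov prices, one such strategy has feedback form.

We then examine special cases. For deterministic strategies and a continuous mean price, our solutions are the usual viscosity solutions (Proposition \ref{prop:CL}). If the running utility and the discounted mean market capitalization are nondecreasing, the best deterministic strategy is to buy, hold and sell, in that order (Proposition \ref{prop:tent}). These results yield examples, within the hypotheses of \cite{TY}, where the Dirichlet problem has no continuous solution and where the supremum under forced exit is not attained (Corollary \ref{cor:fail}). So the main theorem corrects that of \cite{TY} as well as extending it. Observing the price can be strictly profitable even for linear utilities (Proposition \ref{prop:lin}).

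Several ideas come from earlier work. Relaxed boundary conditions are classical in deterministic control \cite{Soner,BP,CDL}, and we claim no novelty for them. Our definition of solution is a stochastic version of the formulation of Lions and Perthame \cite{LP} for Hamiltonians that are measurable in time. Stochastic HJB equations go back to Peng \cite{Peng}. In a Brownian setting, uniqueness of viscosity solutions is proved in \cite{QW} for first-order equations and in \cite{Qiu} for degenerate second-order ones, and \cite{BLL} treats Neumann conditions. We share with that literature the method of comparing with regular random fields. On a general filtration, the closest result that we know is that of Bender and Dokuchaev \cite{BD} on swing options. There trading is one-directional, the payoff is linear, and concavity of the value is used throughout. We replace concavity by a lattice argument in the spirit of Topkis \cite{Topkis}; see \cite{Dia} for lattice methods in stochastic games. To our knowledge, these works do not cover a non-concave exit problem on a general filtration.

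Section \ref{sc2} sets up the model, and Section \ref{sc3} contains the main theorem. Section \ref{sc4} treats the special cases, Section \ref{sc5} adds a risk penalty, and Section \ref{sc6} concludes.

\section{Model Formulation}\label{sc2}

We use the following conventions.
\begin{itemize}
\item[--] $\|\cdot\|$ is the supremum norm, $\mathcal C^k:=\mathcal C^k([0,1])$, and $w(s):=w(s,\cdot)$.
\item[--] The participant's information is a complete, right-continuous filtration $(\mathcal F_t)_{t\le T}$ with $\mathcal F_0$ trivial. Relations between random objects hold almost surely.
\item[--] Conditional expectations of $\mathcal C^k$-valued variables are Bochner integrals. Martingales are taken c\`adl\`ag. In $\mathcal C^k$ this is possible by Doob's inequality and approximation of the terminal value by simple variables.
\end{itemize}

Let $N(t)$ be the deterministic supply of stakes, $X(t)$ the participant's holding, and $P(t)$ the exogenous price. The process $P$ is jointly measurable but need not be adapted. The participant chooses a progressively measurable trading rate $\nu$, and an adapted, right-continuous cash position $b$ of finite variation, which earns interest at rate $r$. With $c$ her cumulative consumption and $\overline\nu>0$ her trading capacity, the constraints are
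\begin{align}
&X'(t)=\nu(t)+\frac{N'(t)}{N(t)}X(t),\qquad X(0)=x\in(0,N(0)),\tag{C0}\\
&dc(t)=rb(t)\,dt-db(t)-P(t)\nu(t)\,dt,\tag{C1}\\
&b(0)=0,\qquad b(t)\ge0,\qquad 0\le X(t)\le N(t),\tag{C2}\\
&|\nu(t)|\le\overline\nu.\tag{C3}
\end{align}
Given a discount rate $\beta$ and utilities $\ell,h$, the value is
\begin{equation}\label{eq:U}
U(x):=\sup_{\nu,b}\E\Big\{\int_0^{\TT}e^{-\beta t}\big[dc(t)+\ell(X(t))\,dt\big]+e^{-\beta\TT}\big[b(\TT)+h(X(\TT))\big]\Big\},
\end{equation}
where $\TT:=\inf\{t:X(t)\in\{0,N(t)\}\}\wedge T$. We call this rule, which is that of \cite{TY}, \emph{forced exit}. Under \emph{optional exit}, the participant may instead choose any stopping time $\TT\le T$ such that $X(\TT)\in\{0,N(\TT)\}$ on $\{\TT<T\}$.

The following conditions are in force throughout.

\begin{assump}\label{as}~
\begin{itemize}
\item[(i)] $N$ is positive and absolutely continuous on $[0,T]$.
\item[(ii)] $\ell,h:[0,\infty)\to\mathbb R$ are continuous.
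\item[(iii)] $\E\int_0^T|P(t)|\,dt<\infty$, and $r\le\beta$.
\end{itemize}
\end{assump}

\section{The Consumption-Investment Problem}\label{sc3}

Let $\widehat P_\beta(t)$ be a progressive version of $e^{-\beta t}\E[P(t)\mid\mathcal F_t]$. As in \cite{TY}, integration by parts turns the objective into
\[
(r-\beta)\,\E\int_0^\TT e^{-\beta t}b(t)\,dt+\E\Big\{\int_0^\TT\big[e^{-\beta t}\ell(X(t))-\widehat P_\beta(t)\nu(t)\big]dt+e^{-\beta\TT}h(X(\TT))\Big\}.
\]
Hence $b=0$ is optimal. If we had $r>\beta$, the value would be infinite.

Next we pass to the share and to a clock measuring trading capacity. Put
\[
s=\sigma(t):=\overline\nu\int_0^t\frac{du}{N(u)},\qquad S:=\sigma(T),\qquad Y_s:=\frac{X(t)}{N(t)},\qquad \G_s:=\mathcal F_t,
\]
and $\E_s:=\E[\,\cdot\mid\G_s]$. Then $\dot Y_s=\nu(t)/\overline\nu$, and the data become
\begin{equation}\label{eq:data}
\begin{gathered}
f(s,y):=\overline\nu^{-1}N(t)e^{-\beta t}\ell(N(t)y),\qquad g(s,y):=e^{-\beta t}h(N(t)y),\\
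m_s:=N(t)\widehat P_\beta(t).
\end{gathered}
\end{equation}
Here $m$ is the discounted market capitalization as estimated by the participant. Let $D:=[0,S]\times[0,1]$ and $\Sigma:=[0,S]\times\{0,1\}$. From now on, Assumption \ref{as} enters this section only through the continuity of $f,g$ on $D$ and the bound $\E\int_0^S|m_u|du<\infty$.

A \emph{share process} is an adapted, $1$-Lipschitz process $Y$ with values in $[0,1]$. Its running payoff is $L^Y_u:=f(u,Y_u)-m_u\dot Y_u$. Let $\xi\in[0,1]$ be $\G_s$-measurable. A \emph{strategy} from $(s,\xi)$ consists of a share process $Y$ on $[s,S]$ with $Y_s=\xi$ and a stopping time $\tau\in[s,S]$, such that $Y$ is constant after $\tau$ and $Y_\tau\in\{0,1\}$ on $\{\tau<S\}$. Thus exit is optional unless we say otherwise. The payoff is
\[
R_s(Y,\tau):=\int_s^\tau L^Y_u\,du+g(\tau,Y_\tau).
\]

Let $\omega_0$ be the larger of the moduli of continuity of $f$ and $g$, for the maximum distance on $D$. Define the integrable random variables
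\begin{gather*}
\zeta:=2S\|f\|+\|g\|+\int_0^S|m_u|du,\\
\mu(\delta):=\inf_{k=0,1,\dots}\Big\{k\delta+2\int_0^S(|m_u|-k)^+du\Big\},\\
\omega(\delta):=(S+1)\omega_0(\delta)+\delta\|f\|+\mu(\delta).
\end{gather*}
Then $|R_s|\le\zeta$, and $\omega(\delta)\downarrow0$ almost surely and in $L^1$ as $\delta\downarrow0$. Also $\int|m_ua_u|du\le\mu(\delta)$ whenever $|a|\le2$ and $\int|a_u|du\le\delta$. Consequently, any two strategies satisfy
\begin{equation}\label{eq:stab}
|R_s(Y,\tau)-R_s(Y',\tau')|\le\omega(\delta)\quad\text{if}\quad\|Y-Y'\|,\ |\tau-\tau'|,\ \int_s^S|\dot Y_u-\dot Y'_u|du\ \le\delta .
\end{equation}

\subsection{Optimal strategies}

We first compare the two exit rules.

\begin{lemma}\label{lem:exit}
From $(s,y)$ with $0<y<1$, forced and optional exit give the same supremum of $\E R_s$.
\end{lemma}

\begin{proof}
Forced exit is a special case of optional exit. Conversely, given $(Y,\tau)$ and $0<\eps<1$, let $Y^\eps:=\eps y+(1-\eps)Y$ up to time $\tau$. This process stays in $(0,1)$. After $\tau$, let it move toward $Y_\tau$ at unit speed until it gets there. Its forced exit time $\tau^\eps$ lies in $[\tau,\tau+\eps]$. By \eqref{eq:stab}, the two payoffs differ by at most $\omega((S+1)\eps)$.
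\end{proof}

The payoff is not concave, so weak limits of maximizing sequences need not be optimal. We use order instead. The first step is to encode the exit time in the path, by letting the path leave $[0,1]$ at unit speed.

Let $\Gamma_s$ be the set of $1$-Lipschitz $\gamma:[s,S]\to\mathbb R$ with $\gamma_s\in[-s,1+s]$ and the following property: if $\gamma_u>1$ (resp.\ $\gamma_u<0$), then $\gamma$ has slope $1$ (resp.\ $-1$) on $[u,S]$. This set is compact in the uniform topology, and closed under $\vee$ and $\wedge$. A \emph{plan} from $(s,\xi)$ is an adapted process with paths in $\Gamma_s$ and $\gamma_s=\xi$.

Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$, and put $\tau(z):=S-|z-\pi z|$. For $\xi\in[0,1]$, strategies and plans correspond one to one through
\[
\gamma_u=Y_u+(2Y_u-1)(u-\tau)^+,\qquad (Y,\tau)=(\pi\gamma,\tau(\gamma_S)).
\]
Here $\tau$ is a stopping time because $\{\tau<u\}=\{\gamma_u\notin[0,1]\}$. The payoff equals
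\begin{equation}\label{eq:Rplan}
R_s(\gamma):=\int_s^SL^{\pi\gamma}_u\,du+\widehat g(\gamma_S),\qquad \widehat g(z):=g(\tau(z),\pi z)-\int_{\tau(z)}^Sf(u,\pi z)\,du .
\end{equation}
This formula defines $R_s$ on all of $\Gamma_s$, with $|R_s|\le\zeta$. A plan is \emph{optimal} if it maximizes $\E R_s$ among plans with the same starting point.

\begin{lemma}\label{lem:exist}
For every $\G_s$-measurable $\xi\in[-s,1+s]$, there is a largest optimal plan from $(s,\xi)$. Every optimal plan also maximizes $\E_sR_s$. If $\gamma$ is optimal (resp.\ the largest optimal plan), then so is its restriction to $[s',S]$, as a plan from $(s',\gamma_{s'})$.
\end{lemma}

\begin{proof}
The map $R_s$ is almost surely continuous on $\Gamma_s$. Indeed, uniform convergence of $1$-Lipschitz paths implies weak-$*$ convergence of their derivatives in $L^\infty$, and $m\in L^1(0,S)$. Moreover,
\begin{equation}\label{eq:mod}
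R_s(\gamma\vee\gamma')+R_s(\gamma\wedge\gamma')=R_s(\gamma)+R_s(\gamma').
\end{equation}
For the terms in $f$ and $\widehat g$, this holds at each time separately. For the price term it follows from $\pi(\gamma\vee\gamma')+\pi(\gamma\wedge\gamma')=\pi\gamma+\pi\gamma'$.

Let $\Delta(\gamma)\ge0$ be the amount by which $\E R_s(\gamma)$ falls short of the supremum. By \eqref{eq:mod}, $\Delta(\gamma\vee\gamma')\le\Delta(\gamma)+\Delta(\gamma')$. Monotone sequences in $\Gamma_s$ converge uniformly, so dominated convergence gives
\[
\Delta\big(\sup_k\gamma^k\big)\le\sum_k\Delta(\gamma^k).
\]
Choose plans with $\Delta(\gamma^k)\le2^{-k}$. The plans $\sup_{k\ge n}\gamma^k$ decrease in $n$ and fall short by at most $2^{1-n}$. Their limit is optimal.

Now take optimal plans $\gamma^k$ along which $\E\int_s^S\gamma^k_udu$ tends to its supremum over all optimal plans. Then $\gamma^*:=\sup_k\gamma^k$ is optimal and attains that supremum. If $\gamma$ is optimal, so is $\gamma\vee\gamma^*$, and this forces $\gamma\le\gamma^*$.

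Switching between two plans on a $\G_s$-event gives a plan, which proves the second claim. Replacing the part of $\gamma$ after $s'$ by any plan from $(s',\gamma_{s'})$ also gives a plan, and leaves $R_s-R_{s'}$ unchanged. This proves the last claim.
\end{proof}

Call an adapted c\`adl\`ag process $Z$ in $\mathbb R^d$ \emph{Markov} if, for every $s$, the $\sigma$-field $\G_s$ and the future $(Z_u)_{u\ge s}$ are conditionally independent given $Z_s$. This notion does not depend on which of the two clocks is used.

\begin{lemma}\label{lem:markov}
Suppose that $m_s$ is a Borel function of $(s,Z_s)$, with $Z$ Markov. Let $\gamma^*$ be the largest optimal plan from $(0,y)$. Then $\gamma^*_s$ is almost surely a function of $(Z_u)_{u\le s}$. Moreover, there is a Borel function $a$ such that $\dot\gamma^*_s=a(s,\gamma^*_s,Z_s)$, $ds\otimes d\mathbb P$-almost everywhere.
\end{lemma}

\begin{proof}
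Fix $s$. For $u\ge s$, let $\KK_u$ be generated by $\gamma^*_s$ and $Z|_{[s,u]}$. By the Markov property, $\G_u$ and $\KK_S$ are conditionally independent given $\KK_u$. Let $\lambda$ be the conditional law of $\gamma^*|_{[s,S]}$ given $\KK_S$. For $0<\alpha<1$, consider the quantile path
\[
q^\alpha_u:=\inf\{z:\lambda(\gamma_u\le z)\ge\alpha\}.
\]
It is $1$-Lipschitz and starts at $\gamma_s^*$. By conditional independence, $q^\alpha_u$ is $\KK_u$-measurable up to a null set, so $q^\alpha$ is adapted. In $\Gamma_s$, for $0<\delta\le S-u$, the set $\{\gamma_u\le z\}$ equals $\{\gamma_{u+\delta}\le z+\delta\}$ if $z\ge1$, and equals $\{\gamma_{u+\delta}\le z-\delta\}$ if $z<0$. Hence $q^\alpha\in\Gamma_s$, and $q^\alpha$ is a plan.

For a fixed path of $m$, the integral $\int R_s\,d\lambda$ depends only on the one-time marginals of $\lambda$. This is clear for the terms in $f$ and $\widehat g$. By Fubini's theorem, the price term depends only on the function $u\mapsto\int\pi\gamma_u\,\lambda(d\gamma)$. When $\alpha$ is uniform on $(0,1)$, the path $q^\alpha$ has the same one-time marginals as $\lambda$. Since $m|_{[s,S]}$ is $\KK_S$-measurable, we obtain
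\[
\int_0^1R_s(q^\alpha)\,d\alpha=\E[R_s(\gamma^*)\mid\KK_S].
\]
Taking expectations shows that $q^\alpha$ is optimal for almost every $\alpha$. For these $\alpha$, Lemma \ref{lem:exist} gives $q^\alpha\le\gamma^*$. Integrating in $\alpha$ yields $\E[\gamma^*_u\mid\KK_S]\le\gamma^*_u$. The two sides have the same mean, so they are equal. Therefore $\gamma^*_u$ is $\KK_u$-measurable up to a null set. The case $s=0$ is the first claim.

For almost every $s$, the derivative $\dot\gamma_s^*$ exists almost surely. As a left derivative it is $\G_s$-measurable, and as a right derivative it is $\KK_S$-measurable. Conditional independence gives $\dot\gamma^*_s=\E[\dot\gamma^*_s\mid\gamma^*_s,Z_s]$. Let $a(s,\gamma^*_s,Z_s)$ be the conditional expectation of $\dot\gamma^*_s$ given $(s,\gamma^*_s,Z_s)$ under $S^{-1}ds\otimes d\mathbb P$. Testing against a countable generating $\pi$-system shows that it equals $\E[\dot\gamma^*_s\mid\gamma^*_s,Z_s]$ for almost every $s$.
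\end{proof}

\subsection{Dynamic programming and the HJB equation}

Let $\mathcal W$ be the class of adapted c\`adl\`ag $\mathcal C^0$-valued processes $w$ such that, for some integrable $\zeta_w$, we have $\|w(s)\|\le\E_s\zeta_w$ for all $s$.

\begin{lemma}\label{lem:V}
There is $V\in\mathcal W$ such that $V(s,\xi)$ is the maximum of $\E_sR_s$ over strategies from $(s,\xi)$, for every starting point $(s,\xi)$. It satisfies $V(S)=g(S)$ and $V\ge g$ on $\Sigma$, and has the following properties.
\begin{itemize}
\item[(a)] For every share process $Y$ on $[s,S]$, the process $V(u,Y_u)+\int_s^uL^Y$ is a supermartingale.
\item[(b)] If $(Y,\tau)$ is optimal from $(s,\xi)$ and $s'\ge s$, then
\[
V(s,\xi)\le\E_s\Big[\int_s^{\tau\wedge s'}L^Y_udu+g(\tau,Y_\tau)1_{\{\tau<s'\}}+V(s',Y_{s'})1_{\{\tau\ge s'\}}\Big].
\]
\item[(c)] If $|y-y'|\le\delta$ and $0\le s'-s\le\delta$, then
\[
|V(s,y)-V(s,y')|\le\E_s\omega(\delta),\qquad\|V(s)-\E_sV(s')\|\le2\E_s\omega(\delta).
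\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\widehat V(s,\xi)$ for the maximum, which exists by Lemma \ref{lem:exist}. Let $(Y,\tau)$ start from $(s,\xi)$, and let $|\xi'-\xi|\le\delta$. Define $Y'_u$ as the point of $[\xi'-(u-s),\xi'+(u-s)]$ nearest to $Y_u$. It is the median of three $1$-Lipschitz functions and lies between $\xi'$ and $Y_u$, so it is a share process. The gap $|Y'_u-Y_u|=(|Y_u-\xi'|-(u-s))^+$ is nonincreasing. Hence $Y'-Y$ has total variation at most $\delta$. With $\tau':=(\tau+|Y'_\tau-Y_\tau|)\wedge S$, the pair $(Y',\tau')$ is a strategy from $(s,\xi')$. By \eqref{eq:stab} and symmetry,
\[
|\widehat V(s,\xi)-\widehat V(s,\xi')|\le\E_s\omega(\delta).
\]
Thus $\widehat V(s,\cdot)$ extends from the rationals to a continuous random function $V(s)$, which satisfies the first bound in (c) and $\|V(s)\|\le\E_s\zeta$. Switching strategies on $\G_s$-events gives $V(s,\xi)=\widehat V(s,\xi)$ when $\xi$ takes finitely many rational values. The last display extends this to all $\xi$. Immediate exit gives the terminal and boundary relations.

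Following $Y$ up to a fixed time and acting optimally afterwards proves (a). On $\{\tau\ge s'\}$, the remainder of $(Y,\tau)$ is a strategy from $(s',Y_{s'})$, which proves (b).

By (a) with constant $Y$, we have $V(s)\ge\E_sV(s')-\delta\|f\|$. For the opposite bound use (b). On $\{\tau<s'\}$ we have $Y_{s'}=Y_\tau\in\{0,1\}$, so $g(\tau,Y_\tau)\le V(s',Y_{s'})+\omega_0(\delta)$. Hence
\[
V(s,y)\le\E_s[\omega(\delta)+V(s',Y_{s'})]\le\E_s[2\omega(\delta)+V(s',y)].
\]

It remains to choose a c\`adl\`ag version. Put $V^n(s):=\E_sV((k+1)S/n)$ for $s\in[kS/n,(k+1)S/n)$, and $V^n(S):=g(S)$. By (c) and right-continuity, for $n'\ge n$,
\[
\sup_s\|V^n(s)-V^{n'}(s)\|\le4\sup_s\E_s\omega(S/n).
\]
The right side decreases to $0$ by Doob's inequality. The uniform limit of $V^n$ is the required version.
\end{proof}

Write $\dot w$ for the drift in $s$ of a random field $w$. The HJB problem is, formally,
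\begin{equation}\label{eq:HJB}
\begin{cases}
\HH w:=\dot w+f+|\partial_yw-m|=0\quad\text{in }[0,S)\times(0,1),\\
w(S)=g(S),\\
w\ge g\text{ on }\Sigma,\qquad\HH w\ge0\text{ on }\Sigma\cap\{w>g\}.
\end{cases}
\end{equation}
For $v(t,x)=w(\sigma(t),x/N(t))$, with the drift now taken in $t$, the first line reads
\begin{equation}\label{eq:HJBx}
\dot v+e^{-\beta t}\ell(x)+\frac{xN'(t)}{N(t)}\partial_xv+\sup_{|\nu|\le\overline\nu}\nu\big(\partial_xv-\widehat P_\beta(t)\big)=0.
\end{equation}
For the trivial filtration this is the equation of \cite{TY}, where the boundary condition is $w=g$ on $\Sigma$.

To give \eqref{eq:HJB} a meaning, call $\phi$ a \emph{test field} if
\[
\phi(s)=\E_s\Phi+\int_0^s\dot\phi(u)\,du,\qquad\E\Big[\|\Phi\|_{\mathcal C^1}+\int_0^S\|\dot\phi(u)\|_{\mathcal C^1}du\Big]<\infty,
\]
where $\Phi$ and $\dot\phi$ are $\mathcal C^1$-valued and $\dot\phi$ is progressive. For any share process $Y$ on $[s,S]$,
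\begin{equation}\label{eq:chain}
\phi(s',Y_{s'})-\int_s^{s'}\big(\dot\phi+\dot Y_u\partial_y\phi\big)(u,Y_u)\,du\quad\text{is a martingale in }s'.
\end{equation}
For the integral part of $\phi$ this is the chain rule. For the other part, take conditional expectations in $\Phi(Y_{s_2})-\Phi(Y_{s_1})=\int_{s_1}^{s_2}\Phi'(Y_u)\dot Y_udu$.

For $\psi,\chi\in\mathcal C^0$, set
\[
M(\psi,\chi):=\max\{\chi^+(y):y\text{ maximizes }\psi\}.
\]
Under uniform convergence, limits of maximizers are maximizers. Hence $M$ is upper semicontinuous, and in particular Borel.

\begin{definition}\label{def:visc}
Let $w\in\mathcal W$. We call $w$ a viscosity subsolution of \eqref{eq:HJB} if $w(S)\le g(S)$ and, for every test field with $\phi\ge g$ on $\Sigma$, the process
\begin{equation}\label{eq:def}
\|\psi^+(s)\|+\int_0^sM(\psi(u),\chi(u))\,du
\end{equation}
is a submartingale for $(\psi,\chi)=(w-\phi,\HH\phi)$.

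We call $w$ a viscosity supersolution if $w(S)\ge g(S)$, $w\ge g$ on $\Sigma$ and, for every test field with $\phi\le w$ on $\Sigma$, the process \eqref{eq:def} is a submartingale for $(\psi,\chi)=(\phi-w,-\HH\phi)$. A viscosity solution has both properties.
\end{definition}

As usual, the equation is tested only at the extrema of $w-\phi$. Proposition \ref{prop:CL} below confirms that this extends the classical notion.

\subsection{Main theorem and proof}

Put $v(t,x):=V(\sigma(t),x/N(t))$, and let $y_0:=x/N(0)\in(0,1)$ be the initial share.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, the following hold.
\begin{itemize}
\item[(i)] Every viscosity subsolution of \eqref{eq:HJB} lies below every viscosity supersolution. The field $V$ is the unique viscosity solution in $\mathcal W$, and $U(x)=v(0,x)$.
\item[(ii)] With optional exit the value is also $U(x)$, and it is attained by some $(\nu_*,b_*,\TT_*)$ with $b_*=0$. With forced exit, it is attained if $V=g$ on $\Sigma$, or if $S\le y_0\wedge(1-y_0)$.
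\item[(iii)] Suppose that $\widehat P_\beta(t)$ is a Borel function of $(t,Z(t))$, with $Z$ Markov. Then the optional-exit optimizer can be chosen so that $X_*(t\wedge\TT_*)$ and $1_{\{\TT_*<t\}}$ are functions of $Z|_{[0,t]}$, and
\[
\nu_*(t)=F(t,X_*(t),Z(t))\quad\text{for almost every }t<\TT_*.
\]
Here $F$ is a Borel function, which may depend on $x$.
\item[(iv)] Suppose that $N,\ell,h$ are locally Lipschitz, and that $|\widehat P_\beta|$ is bounded on $[0,T]$ by an integrable random variable. Then every optimal strategy has the following property. For almost every $t<\TT_*$ such that $0<X_*(t)<N(t)$ and $\partial_xv(t,X_*(t))$ exists, $\nu_*(t)$ attains the supremum in \eqref{eq:HJBx}.
\end{itemize}
\end{theorem}

We comment on the scope before giving the proof. With the trivial filtration, the hypotheses of \cite[Theorem 3.4]{TY} imply those of all four parts. All four parts also apply to an observed geometric Brownian price, if $N,\ell,h$ are locally Lipschitz. When forced exit admits no optimizer, the construction in Lemma \ref{lem:exit} turns the optimizer in (ii) into a forced-exit strategy that loses at most $\E\omega((S+1)\eps)$.

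\begin{proof}
\textbf{Step 1: $V$ is a viscosity solution.} The terminal and boundary inequalities are in Lemma \ref{lem:V}. Let $\phi,\psi,\chi$ be as in either half of Definition \ref{def:visc}, with $w=V$. Take a partition $s=s_0<\dots<s_n=s'$ of mesh $\delta$, and let $\xi_k$ be the smallest maximizer of $\psi(s_k)$. Let $o_\delta(u)$ be the sum of the moduli of continuity at $\delta$ of $\dot\phi(u)$, $\partial_y\phi(u)$ and $f(u)$. By dominated convergence, $\E\int_0^So_\delta(u)du\to0$. We claim that
\begin{equation}\label{eq:step}
\psi(s_k,\xi_k)\le\E_{s_k}\Big[\|\psi^+(s_{k+1})\|+\int_{s_k}^{s_{k+1}}\big(\chi^+(u,\xi_k)+o_\delta(u)\big)du\Big].
\end{equation}

In the subsolution case, take $(Y,\tau)$ optimal from $(s_k,\xi_k)$, and put $\theta:=\tau\wedge s_{k+1}$. Apply Lemma \ref{lem:V}(b), and apply \eqref{eq:chain} at $\theta$. Since $g\le\phi$ on $\Sigma$, we get
\[
\psi(s_k,\xi_k)\le\E_{s_k}\Big[\|\psi^+(s_{k+1})\|+\int_{s_k}^\theta\big(\dot\phi+f+\dot Y_u(\partial_y\phi-m_u)\big)(u,Y_u)\,du\Big].
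\]
The integrand is at most $\HH\phi(u,\xi_k)+o_\delta(u)$, which gives \eqref{eq:step}.

In the supersolution case, start from $\xi_k$ with $\dot Y_u=\operatorname{sign}(\partial_y\phi(u,\xi_k)-m_u)$. Stop $Y$ at $\theta$, the earlier of $s_{k+1}$ and its first visit to $\{0,1\}$. By Lemma \ref{lem:V}(a), \eqref{eq:chain} and optional sampling,
\[
\psi(s_k,\xi_k)\le\E_{s_k}\Big[\psi(\theta,Y_\theta)-\int_{s_k}^\theta\big(\dot\phi+f+\dot Y_u(\partial_y\phi-m_u)\big)(u,Y_u)\,du\Big].
\]
The integrand is now at least $\HH\phi(u,\xi_k)-o_\delta(u)$. Also $\psi(\theta,Y_\theta)\le\|\psi^+(s_{k+1})\|$, because $\psi\le0$ on $\Sigma$. So \eqref{eq:step} holds again.

The right side of \eqref{eq:step} is nonnegative, so we may replace the left side by $\|\psi^+(s_k)\|$. Sum over $k$ under $\E_s$, and let $\delta\to0$. If $u\in(s_k,s_{k+1}]$ is a continuity point of the path $\psi$, then $\psi(s_k)\to\psi(u)$, and so $\limsup\chi^+(u,\xi_k)\le M(\psi(u),\chi(u))$. This covers all but countably many $u$. The reverse Fatou lemma, with majorant $\|\chi(u)\|$, shows that \eqref{eq:def} is a submartingale.

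\smallskip
\textbf{Step 2: every subsolution $w$ satisfies $w\le V$.} Let $\phi\ge V$ be a test field. Then $\phi\ge g$ on $\Sigma$ and $\phi(S)\ge w(S)$, so Definition \ref{def:visc} gives
\begin{equation}\label{eq:cmp}
\E\|(w-V)^+(s)\|\le\E\|\phi(s)-V(s)\|+\E\int_0^S\|(\HH\phi)^+(u)\|\,du .
\end{equation}
We construct $\phi$ for which the right side is arbitrarily small. To control $\HH\phi$ up to the boundary, we sample $V$ only at interior points.

Fix $0<\eps<1/4$. Put $\kappa:=1-3\eps$, and let $\rho$ be a smooth probability density supported in $[\eps,2\eps]$. Define a positive operator $A:\mathcal C^0\to\mathcal C^1$ by
\[
A\psi(y):=\kappa^{-1}\int\psi(\kappa y+z)\rho(z)\,dz .
\]
Below, $C_\eps$ denotes constants that depend only on $\eps$ and $\rho$. Moving the shift onto $\rho$ and expanding, we obtain $\|A\psi\|_{\mathcal C^1}\le C_\eps\|\psi\|$ and, for $|d|\le\eps$,
\begin{equation}\label{eq:taylor}
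\Big|\int\psi(\kappa y+z+d)\rho(z)\,dz-\kappa A\psi(y)-d\cdot(A\psi)'(y)\Big|\le C_\eps d^2\|\psi\|.
\end{equation}

Set $V(u):=V(S)$ for $u>S$. Fix $0<\delta<\eps\wedge S$, and let $\overline V(s)$ be a progressive version of $\E_sV(s+\delta)$. Define
\[
\phi^0(s):=\frac1\delta\,\E_s\int_s^{s+\delta}AV(u)\,du,\qquad\dot\phi^0(s):=\frac1\delta A\big(\overline V(s)-V(s)\big).
\]
Then $\phi^0(s)=\E_s[AV(S)-\int_s^S\dot\phi^0(u)du]$, so $\phi^0$ is a test field with drift $\dot\phi^0$. Lemma \ref{lem:V}(c) gives
\begin{equation}\label{eq:close}
\|\phi^0(s)-A\overline V(s)\|_{\mathcal C^1}\le C_\eps\E_s\omega(\delta),\qquad\|\phi^0(s)-V(s)\|\le\E_s\eta,
\end{equation}
where $\eta:=3\kappa^{-1}(\omega(2\eps)+\eps\zeta)$. The second bound uses $|\kappa y+z-y|\le2\eps$ and $\kappa^{-1}-1=3\eps/\kappa$. Thus $\phi(s):=\phi^0(s)+\E_s\eta$ is a test field with
\[
\phi\ge V,\qquad\E\|\phi(s)-V(s)\|\le2\E\eta,\qquad\HH\phi=\HH\phi^0 .
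\]

Let $s\le S-\delta$, and put $\overline m_s:=\delta^{-1}\E_s\int_s^{s+\delta}m_udu$. For $z\in[\eps,1-\eps]$ and $a=\pm1$, apply Lemma \ref{lem:V}(a) along the line of slope $a$:
\[
V(s,z)\ge\overline V(s,z+a\delta)+\delta\big[f(s,z)-\omega_0(\delta)-a\overline m_s\big].
\]
Replace $z$ by $\kappa y+z$, integrate against $\rho$, and use \eqref{eq:taylor}. Dividing by $\kappa\delta$ and maximizing over $a$ gives
\[
\dot\phi^0(s)+Af(s)+\kappa^{-1}\big|(A\overline V(s))'-\overline m_s\big|\le C_\eps\big(\delta\,\E_s\zeta+\omega_0(\delta)\big)\quad\text{on }[0,1].
\]
Since $\kappa^{-1}\ge1$, this and \eqref{eq:close} imply
\[
\HH\phi(s)\le\|f(s)-Af(s)\|+|\overline m_s-m_s|+C_\eps\E_s[\delta\zeta+\omega(\delta)].
\]
Translations are continuous in $L^1$ and $m$ is adapted, so $\E\int_0^{S-\delta}|\overline m_s-m_s|ds\to0$ as $\delta\to0$.

For $s>S-\delta$, Lemma \ref{lem:V}(a) with constant $Y$ gives $\dot\phi^0(s)\le\|f\|/\kappa$. Hence $\HH\phi(s)\le C_\eps(\|f\|+\E_s\zeta)+|m_s|$, and the contribution of this interval to \eqref{eq:cmp} vanishes with $\delta$.

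As $\delta\to0$, the right side of \eqref{eq:cmp} therefore has upper limit at most $2\E\eta+S\sup_s\|f(s)-Af(s)\|$. This tends to $0$ with $\eps$.

\smallskip
\textbf{Step 3: every supersolution $w$ satisfies $w\ge V$.} We show that $w(u,Y_u)+\int_0^uL^Y$ is a supermartingale for every share process $Y$ on $[0,S]$. We may assume that $Y$ takes values in $[d,1-d]$ for some $d>0$. The general case follows by applying this to $d+(1-2d)Y$ and using dominated convergence.

Fix $s_1<s_2$, and put
\[
W_u:=\E_u\Big[w(s_2,Y_{s_2})+\int_0^{s_2}L^Y\Big]-\int_0^uL^Y .
\]
Choose an integrable $\zeta'$ such that $|W_u|+\|w(u)\|\le\E_u\zeta'$ for all $u$. Then
\[
\phi_n(u,y):=W_u-n(y-Y_u)^2-\E_u\big[(\zeta'-nd^2)^+\big]
\]
is a test field with $\phi_n\le w$ on $\Sigma$. Its drift is $-L^Y_u-\dot Y_u\partial_y\phi_n$. Since $|\dot Y|\le1$, it follows that
\[
\HH\phi_n(u,y)\ge f(u,y)-f(u,Y_u).
\]
Every maximizer $y$ of $(\phi_n-w)(u)$ satisfies $n(y-Y_u)^2\le2\|w(u)\|$. Hence the integral in \eqref{eq:def} tends to $0$ in $L^1$ as $n\to\infty$. So does $\|(\phi_n-w)^+(s_2)\|$, because $W_{s_2}=w(s_2,Y_{s_2})$ and $w(s_2)$ is continuous. The submartingale property now gives $\E\|(\phi_n-w)^+(s_1)\|\to0$. Evaluating at $y=Y_{s_1}$ yields $W_{s_1}\le w(s_1,Y_{s_1})$, which is the supermartingale inequality.

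Take $(Y,\tau)$ optimal from $(s,y)$, and extend $Y$ by the constant $y$ on $[0,s]$. We have $w(\tau,Y_\tau)\ge g(\tau,Y_\tau)$, so optional sampling gives $w(s,y)\ge\E_sR_s(Y,\tau)=V(s,y)$. Steps 1--3 and Lemma \ref{lem:exit} prove (i).

\smallskip
\textbf{Step 4: parts (ii) and (iii).} The first sentence of (ii) follows from Lemmas \ref{lem:exit} and \ref{lem:exist}. Let $(Y,\tau)$ be optimal from $(0,y_0)$, and let $\theta\le\tau$ be the forced exit time of $Y$. If $S\le y_0\wedge(1-y_0)$, then $\theta=\tau=S$. If $V=g$ on $\Sigma$, apply optional sampling at $\theta$ and $\tau$ in Lemma \ref{lem:V}(a). It shows that exit at $\theta$ is at least as good as exit at $\tau$. Part (iii) is Lemma \ref{lem:markov} in the original variables.

\smallskip
\textbf{Step 5: part (iv).} Now $f,g$ are Lipschitz and $|m|$ has an integrable bound. So $\omega(\delta)\le\Lambda\delta$ for some integrable $\Lambda$, and $V(s)$ is Lipschitz with constant $\E_s\Lambda$. Let $(Y,\tau)$ be optimal from $(0,y_0)$. For almost every $s$, it holds almost surely that $V(s)=V(s-)$ and that $s$ is a Lebesgue point of $m$, $\dot Y$ and $m\dot Y$. Fix such an $s\in(0,S)$.

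On the event $B_\delta:=\{\delta<Y_{s-\delta}<1-\delta\}$ we have $\tau\ge s$. On this event, compare $Y$ with buying at full rate on $[s-\delta,s]$, which leads to the share $Y_{s-\delta}+\delta\ge Y_s$. By Lemma \ref{lem:exist} and Lemma \ref{lem:V}(a),(b),
\[
\E_{s-\delta}\Big[V(s,Y_{s-\delta}+\delta)-V(s,Y_s)-\int_{s-\delta}^sm_u(1-\dot Y_u)du\Big]\le\delta\,\omega_0(2\delta)\quad\text{on }B_\delta.
\]
Integrate over $B\cap B_\delta$, where $B\in\bigcup_{u<s}\G_u$. Divide by $\delta$ and let $\delta\to0$. The quotients have an integrable bound, and $1_{B_\delta}\to1_{\{0<Y_s<1\}}$. With $D_+$ the lower right Dini derivative in $y$, Fatou's lemma gives $\E[1_B\Xi]\le0$, where
\[
\Xi:=1_{\{0<Y_s<1\}}(1-\dot Y_s)\big(D_+V(s,Y_s)-m_s\big).
\]
By the choice of $s$, the variable $\Xi$ is $\G_{s-}$-measurable. Hence $\Xi\le0$. At interior points of differentiability, $\partial_yV(s,Y_s)>m_s$ therefore forces $\dot Y_s=1$. Comparing with selling shows in the same way that $\partial_yV(s,Y_s)<m_s$ forces $\dot Y_s=-1$. Finally, $\partial_yV-m=N(t)(\partial_xv-\widehat P_\beta)$.
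\end{proof}

\section{Boundary Behavior and Explicit Solutions}\label{sc4}

In \S\ref{sc41} and \S\ref{sc42} we assume that the filtration is trivial, that $N$ is continuously differentiable, and that $\widetilde P_\beta(t):=e^{-\beta t}\E P(t)$ is continuous. This includes the setting of \cite{TY}. By Lemma \ref{lem:V}(c), $V$ is then a deterministic continuous function on $D$.

\subsection{Deterministic strategies}\label{sc41}

For continuous $w$, the classical (Crandall--Lions) reading of \eqref{eq:HJB} keeps the inequalities between $w$ and $g$ in Definition \ref{def:visc}. It replaces the submartingale conditions by the following tests, for $\phi\in\mathcal C^1(D)$ and at times $s<S$.
\begin{itemize}
\item[--] Subsolution: $\HH\phi\ge0$ at each local maximum of $w-\phi$ in $D$ at which $0<y<1$ or $w>g$.
\item[--] Supersolution: $\HH\phi\le0$ at each local minimum of $w-\phi$ with $0<y<1$.
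\end{itemize}
By the standard approximation of test functions, it is equivalent to use only smooth $\phi$.

\begin{proposition}\label{prop:CL}
In this setting, Definition \ref{def:visc} agrees with the classical one for continuous $w$. Consequently, the Dirichlet problem of \cite[Theorem 3.4]{TY} has a viscosity solution that is continuous up to the boundary if and only if $V=g$ on $\Sigma$.
\end{proposition}

\begin{proof}
A submartingale is now a nondecreasing function. We treat both halves together, using the notation $(\psi,\chi)$. In each, the classical test asks that $\chi\ge0$ at the relevant local maxima of $\psi$.

Assume Definition \ref{def:visc}. Suppose that $\phi$ is smooth and that $\chi<0$ at such a maximum $(s_1,y_1)$. Normalize $\psi(s_1,y_1)=0$. Modify $\phi$ by a large multiple of the squared distance to $(s_1,y_1)$, so that the maximum is strict and global, and the required inequality for $\phi$ on $\Sigma$ is strict. Then shift $\phi$ by a small constant, so that $\psi(s_1,y_1)>0$ and that inequality persists. For $u$ near $s_1$ the maximizers of $\psi(u)$ are near $y_1$, so $M(\psi(u),\chi(u))=0$. Thus $\|\psi^+(u)\|$ is nondecreasing near $s_1$. This contradicts its strict maximum at $s_1<S$.

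Conversely, assume the classical test. First take a test field with continuous drift that satisfies the required inequality on $\Sigma$. The function $u\mapsto M(\psi(u),\chi(u))$ is bounded and upper semicontinuous, so it is a decreasing limit of continuous functions $G\ge0$. It suffices to show that $I(s):=\|\psi^+(s)\|+\int_0^sG$ is nondecreasing for each such $G$. If it is not, there is a smooth $j$ such that $I-j$ has a local maximum at some $s_1\in(0,S)$ with $j'(s_1)<0$. There are two cases.
\begin{itemize}
\item[--] If $\|\psi^+(s_1)\|=0$, then $\int_0^sG-j$ also has a local maximum at $s_1$. So $G(s_1)=j'(s_1)<0$, which is impossible.
\item[--] Otherwise let $y_1$ maximize $\psi(s_1)$. Since $\psi(s_1,y_1)>0$, the inequality on $\Sigma$ ensures that the classical test applies at this point. Applied to $\psi+\int_0^sG-j$, it gives $\chi(s_1,y_1)-G(s_1)+j'(s_1)\ge0$. This is impossible because $\chi(s_1,y_1)\le G(s_1)$.
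\end{itemize}
For a general test field, approximate the drift in $L^1(0,S;\mathcal C^1)$ by continuous drifts, and add vanishing constants to keep the inequality on $\Sigma$. We have $M(\psi_n,\chi_n)\le M(\psi_n,\chi)+\|\chi_n-\chi\|$. Upper semicontinuity and the reverse Fatou lemma then let us pass to the limit.

Finally, the change of variables $(t,x)\mapsto(s,y)$ is a $\mathcal C^1$ diffeomorphism, so it preserves viscosity solutions. A continuous solution with $w=g$ on $\Sigma$ solves \eqref{eq:HJB}, and hence equals $V$ by Theorem \ref{thm:main}. Conversely, if $V=g$ on $\Sigma$, then $V$ is such a solution.
\end{proof}

\subsection{Nondecreasing market capitalization}\label{sc42}

Suppose that $m=N\widetilde P_\beta$ is nondecreasing. With a nonnegative price and a growing supply, this covers the risk-neutral and risk-seeking participants of \cite{TY}, for whom $\widetilde P_\beta$ is constant or increasing. The explicit solutions in \cite[Section 4]{TY} require linear or convex utilities and a condition that rules out early exit. Neither is needed here.

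\begin{proposition}\label{prop:tent}
Let $m$ and $\ell$ be nondecreasing. Let $\mathcal E$ be the set of $(\tau,z)\in D$ such that $|z-y|\le\tau-s$, and either $z\in\{0,1\}$ or $\tau=S$. Put $Y^{\tau,z}_u:=\min\{y+u-s,\,1,\,z+\tau-u\}$ for $u\in[s,\tau]$. Then
\begin{equation}\label{eq:tent}
V(s,y)=\max_{(\tau,z)\in\mathcal E}\Big\{g(\tau,z)+m_sy-m_\tau z+\int_s^\tau f(u,Y^{\tau,z}_u)\,du+\int_s^\tau Y^{\tau,z}_u\,dm_u\Big\}.
\end{equation}
In particular, with optional exit it is optimal to buy at full rate, then hold the entire supply, then sell at full rate. Any of these phases may be empty.
\end{proposition}

\begin{proof}
The set $\mathcal E$ consists of the reachable exit points, and is a union of at most three closed segments. Let $Y$ be any share process from $(s,y)$ to $(\tau,z)$. Integration by parts shows that its payoff is the expression in braces, with $Y$ in place of $Y^{\tau,z}$. This expression is nondecreasing in the path $Y$, and $Y^{\tau,z}$ is the largest share process with these endpoints. The maximum exists by continuity in $(\tau,z)$.
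\end{proof}

We can now see that neither relaxation in Theorem \ref{thm:main} can be dropped.

\begin{corollary}\label{cor:fail}~
\begin{itemize}
\item[(i)] Suppose that $h(0)=0$, that $\ell>0$ on $(0,\infty)$, and that $m$ is nondecreasing on some interval of positive length. Then the Dirichlet problem of \cite[Theorem 3.4]{TY} has no viscosity solution that is continuous up to the boundary.
\item[(ii)] Let $\ell(x)=\ell_0x$ and $h(x)=h_0x$, with $\beta,h_0>0$ and $\ell_0>\beta h_0$. Suppose that $N$ is nondecreasing, that $\widetilde P_\beta\equiv p\in[0,h_0e^{-\beta T}]$, and that $S>1-y_0$. Then no forced-exit strategy attains $U(x)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $s<\tau$ in the given interval, and the path $Y=Y^{\tau,0}$ starting from $(s,0)$. Since $g(\cdot,0)=0$,
\[
V(s,0)\ge\int_s^\tau f(u,Y_u)\,du+\int_s^\tau Y_u\,dm_u>0=g(s,0).
\]
Now apply Proposition \ref{prop:CL}.

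(ii) Consider an exit at calendar time $t<T$ with share $z\in\{0,1\}$. Holding until $T$ instead increases the payoff by
\[
z\int_t^Te^{-\beta u}\big[(\ell_0-\beta h_0)N(u)+h_0N'(u)\big]du\ge0,
\]
and the increase is strict if $z=1$. For $\tau=S$, the payoff is
\[
m_0y_0+N(T)(h_0e^{-\beta T}-p)Y_S+\int_0^Sf(u,Y_u)\,du+\int_0^SY_u\,dm_u,
\]
which is strictly increasing in the path $Y$. So the only optimizer with optional exit is $Y_u=(y_0+u)\wedge1$ with $\tau=S$. It continues after reaching $1$, so forced exit excludes it. By Lemma \ref{lem:exit}, the two exit rules have the same value.
\end{proof}

Both parts include data that satisfy all the hypotheses of \cite[Theorem 3.4]{TY}. The reason for (i) is economic. A participant with a tiny holding can still buy stakes and enjoy them, so her value does not tend to that of a participant who has been forced out. The strategies in \cite[Proposition 4.1]{TY} are derived when the boundary cannot be reached before $T$, and are not affected.

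\subsection{Linear utility and the value of information}

We return to a general filtration. For $\ell(x)=\ell_0x$ and $h(x)=h_0x$ with $\ell_0,h_0>0$, recall from \cite{TY} the marginal value of a stake,
\[
\Psi(t):=\frac1{N(t)}\Big(h_0e^{-\beta T}N(T)+\ell_0\int_t^Te^{-\beta u}N(u)\,du\Big).
\]

\begin{proposition}\label{prop:lin}
For these utilities, if $S\le y_0\wedge(1-y_0)$, then $\nu_*=\overline\nu\operatorname{sign}(\Psi-\widehat P_\beta)$ is optimal, and
\[
U(x)=\Psi(0)x+\overline\nu\,\E\int_0^T|\Psi(t)-\widehat P_\beta(t)|\,dt .
\]
If $P$ is an adapted geometric Brownian motion with positive volatility, this strictly exceeds the value over deterministic strategies.
\end{proposition}

\begin{proof}
Every $\nu$ satisfying (C3) is feasible and has $\TT=T$. Substituting $X(t)=N(t)(y_0+\int_0^t\nu/N)$ turns the objective, with $b=0$, into $\Psi(0)x+\E\int_0^T(\Psi-\widehat P_\beta)\nu\,dt$. This gives the formula. For geometric Brownian motion and $t>0$, the variable $\Psi(t)-e^{-\beta t}P(t)$ takes both signs with positive probability. Hence $\E|\Psi(t)-\widehat P_\beta(t)|>|\Psi(t)-\widetilde P_\beta(t)|$.
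\end{proof}

\section{Extension: Risk Control}\label{sc5}

In \cite[Section 5]{TY}, the participant is penalized for deviating from the average holding of $K$ participants. The quantity
\[
\int_0^\TT e^{-\beta't}p_1\Big(X(t)-\frac{N(t)}K\Big)dt+e^{-\beta'\TT}p_2\Big(X(\TT)-\frac{N(\TT)}K\Big)
\]
is subtracted inside the expectation in \eqref{eq:U}. Here $\beta'$ is a second discount rate, and the penalties $p_1,p_2$ are taken there to be smooth, symmetric and increasing on $[0,\infty)$.

\begin{theorem}
Let Assumption \ref{as} hold, and let $p_1,p_2$ be continuous. In \eqref{eq:data}, subtract $\overline\nu^{-1}N(t)e^{-\beta't}p_1(N(t)(y-1/K))$ from $f$, and subtract $e^{-\beta't}p_2(N(t)(y-1/K))$ from $g$. With these data, Theorem \ref{thm:main}(i)--(iii) hold for the penalized problem. Part (iv) holds if $p_1,p_2$ are also locally Lipschitz.
\end{theorem}

\begin{proof}
The penalty does not involve $b$, so the reduction in Section \ref{sc3} is unchanged. The proofs of (i)--(iii) use only that $f$ and $g$ are continuous. The proof of (iv) uses only that they are Lipschitz.
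\end{proof}

\section{Conclusion}\label{sc6}

With a deterministic supply, an integrable exogenous price, continuous utilities and $r\le\beta$, the value of the PoS trading problem is characterized by a stochastic HJB equation on a general filtration. At the boundary, the exit payoff is in general only a lower bound for the value. Once exit is optional, the order structure of a single share provides optimal strategies without concavity, and provides feedback strategies for Markov prices.

Some questions remain. We have not shown that one feedback function serves all initial holdings, and formula \eqref{eq:tent} does not cover a decreasing market capitalization. It would also be useful to carry price-dependent strategies into the mean field models of \cite{T23,T26}, where trading moves the price.

\end{document}
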